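# Softmax Value Iteration Contracts Exactly on Series-Parallel Action Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The SD2 and SD3 algorithms of Pan, Cai and Huang update values with the Boltzmann softmax operator over a continuous action set. The discrete operator is known to be expansive, and the existing analysis of the continuous one bounds its error without establishing convergence. In this paper, we ask which action sets make the continuous operator a non-expansion. We give a complete answer for polytopes when rewards and transition probabilities are affine in the action. Softmax value iteration is a contraction for all discount factors and temperatures if and only if the polytope is built from points by products and joins. Equivalently, it is the flow polytope of a series-parallel network. Every other polytope carries a two-state problem on which the iteration cycles. We also show that the smallest discount factor at which this can happen in dimension $d$ has order $d^{-1/2}$, and we determine all convex action sets on which the local windows of SD2 preserve non-expansion.

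## 1 Introduction

Value iteration converges because the max operator is a non-expansion. The Boltzmann softmax operator over finitely many actions lacks this property, and its Bellman equation can have several solutions [1, 9]. The usual remedies are to replace the operator [1] or to let the temperature tend to zero [12].

Pan, Cai and Huang [11] use the softmax operator at a fixed temperature in continuous control. They bound the distance between the iterates and the optimal value function. However, such a bound does not say whether the iterates converge.

One might expect the discrete counterexamples to carry over. Their most direct continuous version lets the agent choose a mixed action from a simplex, so that rewards and transition probabilities are affine in the action. We find that all the counterexamples then disappear: the softmax Bellman operator becomes a contraction. The same holds on a box or a ball, but fails on a trapezoid or an octahedron.

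In this paper, we study **which action sets make the softmax operator a non-expansion**. We first show that the property is preserved by products and joins. Our main result is the converse: no other construction produces a non-expansive polytope, in any dimension. The proof turns non-expansion into a condition on volumes of parallel sections, and then recovers the structure of the polytope from that condition.

Next, we consider the two modifications made in SD2 and SD3. Restricting the operator to windows around the actor preserves non-expansion exactly when the action set is an axis-parallel box. In that case concave control costs are also allowed. Taking the minimum of two critics destroys non-expansion on every action set of positive dimension.

## 2 Preliminaries

A *body* is a nonempty compact convex set in a Euclidean space. We integrate with respect to Lebesgue measure on its affine hull, with unit mass for a point. For a continuous function $Q$ on a body $\mathcal A$, let $\mathbb E_Q$ denote expectation under the density proportional to $e^{Q}$. Define
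$$S(Q)=\mathbb E_Q[Q],\qquad \operatorname{softmax}_\beta(Q)=\frac{S(\beta Q)}{\beta}=\frac{\int_{\mathcal A}Qe^{\beta Q}\,da}{\int_{\mathcal A}e^{\beta Q}\,da}\qquad(\beta>0).$$

We consider Markov decision processes (MDPs) with finitely many states, action set $\mathcal A$, and discount factor $\gamma\in(0,1)$. Softmax value iteration [11] is $V_{t+1}=\mathcal TV_t$, where
$$(\mathcal TV)(s)=\operatorname{softmax}_\beta\Big(r(s,\cdot)+\gamma\sum_{s'}p(s'|s,\cdot)V(s')\Big).$$
An MDP is *action-affine* if $r(s,\cdot)$ and $p(s'|s,\cdot)$ are affine for all $s,s'$. Every critic that the iteration produces is then affine in the action. We therefore define
$$L(\mathcal A)=\sup_{Q\ne Q'\text{ affine}}\frac{|S(Q)-S(Q')|}{\|Q-Q'\|_\infty}.$$
This is the Lipschitz constant of $\operatorname{softmax}_\beta$ on affine critics for every $\beta$. It is invariant under affine isomorphisms of $\mathcal A$, and constant shifts show that $L(\mathcal A)\ge1$. We call $\mathcal A$ *non-expansive* if $L(\mathcal A)=1$.

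The *join* $K_1*K_2$ of two bodies is the convex hull of copies of them placed so that the result has dimension $\dim K_1+\dim K_2+1$. A polytope is *series-parallel* if, up to affine isomorphism, it is built from points by products and joins. These are the sets of unit flows in two-terminal series-parallel networks: one edge gives a point, series composition gives a product, and parallel composition gives a join.

## 3 Analysis of Non-Expansion in Continuous Action Space

In this section, we relate convergence to the shape of the action set. Theorem 1 shows that $1/L(\mathcal A)$ is the exact threshold for the discount factor. The proof is in Appendix A.2.

**Theorem 1.** *Let $\mathcal A$ be a body and $\beta>0$. If $\gamma L(\mathcal A)<1$, then $\mathcal T$ is a sup-norm contraction with modulus at most $\gamma L(\mathcal A)$ for every action-affine MDP on $\mathcal A$. If $\gamma L(\mathcal A)>1$, there is a two-state action-affine MDP for which $\mathcal T$ has at least three fixed points, and another for which it has an orbit of period two.*

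In Theorem 2, we construct non-expansive bodies. The proof is in Appendix A.3.

**Theorem 2.** *Points and ellipsoids are non-expansive. Products and joins of non-expansive bodies are non-expansive.*

Our main result shows that this construction gives all non-expansive polytopes. The proof is in Appendix A.4.

**Theorem 3.** *For a polytope $\mathcal A$, the following are equivalent.*

*(a) Softmax value iteration converges for every action-affine MDP on $\mathcal A$, every $\gamma<1$, every $\beta>0$ and every initial value.*

*(b) $\mathcal A$ is non-expansive.*

*(c) For every face $G$ of dimension at least two, including $\mathcal A$ itself, and every facet $F$ of $G$, no section of $G$ parallel to $F$ has larger volume than $F$.*

*(d) $\mathcal A$ is series-parallel.*

**Remark.** The role of networks can be seen directly. Send a random flow of total size $t$ through a network, with density proportional to the exponential of a linear reward. By Lemma 1 below, non-expansion says that no edge has its expected flow decrease as $t$ grows. This is a probabilistic counterpart of the monotonicity that fails in Braess's network. A copy of that network appears as an obstruction in the proof.

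Theorem 4 determines how small the threshold can be. The proof is in Appendix A.5.

**Theorem 4.** *Every $d$-dimensional body satisfies $L(\mathcal A)\le\sqrt{d+1}$. For $d\ge2$, the polytope*
$$\mathcal A_d=\Big\{a\in\mathbb R^d_{\ge0}:\ 1\le\sum_i a_i\le1+(d-1)^{-1/2}\Big\}$$
*satisfies $L(\mathcal A_d)\ge\sqrt{d-1}/10$.*

Therefore, allocating an exact budget among $d$ uses gives convergence for every $\gamma<1$. Allowing a slightly flexible budget can give cycles when $\gamma$ is only of order $d^{-1/2}$.

## 4 Non-Expansion in Actor-Critic

In this section, we study the targets of SD2 and SD3. We use exact integrals and hold the target actor fixed.

### 4.1 The Windows of SD2 Preserve Non-Expansion Only on Boxes

SD2 evaluates actions within distance $c$ of the actor's output in each coordinate. We model this by taking the softmax over the feasible window
$$\mathcal A_c(z)=\mathcal A\cap\big(z+[-c,c]^d\big),\qquad z\in\mathcal A.$$
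Theorem 5 covers all convex action sets with interior. The proof is in Appendix B.1.

**Theorem 5.** *Let $\mathcal A\subset\mathbb R^d$ be a body with nonempty interior.*

*(i) If $\mathcal A$ is an axis-parallel box, every window is non-expansive. Moreover, suppose that transition probabilities are affine in the action and $r(s,a)=\sum_i r_i(s,a_i)$, with each $r_i(s,\cdot)$ continuous and concave. Then, for every fixed actor $\pi$ and all $c,\beta>0$, the softmax Bellman operator over the windows $\mathcal A_c(\pi(s))$ is a $\gamma$-contraction.*

*(ii) Otherwise, for every sufficiently small $c>0$, some window $\mathcal A_c(z)$ is not non-expansive.*

Part (i) includes the usual control cost $-\lambda\|a\|_2^2$ with $\lambda\ge0$.

### 4.2 The Minimum in SD3 Is Always Expansive

SD3 applies the softmax to the minimum of two critics. In Theorem 6, we show that no choice of action set makes this target a non-expansion. The proof is in Appendix B.2.

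**Theorem 6.** *On every body of positive dimension and for every $\beta>0$, the map $(Q_1,Q_2)\mapsto\operatorname{softmax}_\beta(\min(Q_1,Q_2))$ on pairs of affine critics has Lipschitz constant greater than one for the norm $\max_i\|Q_i\|_\infty$.*

In particular, some restriction on the critics is necessary in Theorems 2 and 3. Non-expansion already fails for concave critics with two affine pieces.

## 5 Examples

**Low dimensions.** The non-expansive polygons are the triangles and parallelograms. In dimension three there are four affine types of non-expansive polytope: the tetrahedron, the square pyramid, the triangular prism and the cube.

**Boxes with a budget.** For $b>0$, the set $\{a\in[0,1]^d:\sum_i a_i\le b\}$ is non-expansive exactly when $b\le1$ or $b\ge d$. In those cases it is a simplex or a cube. For $1<b<d$, the facet $a_1=1$ is smaller than the parallel facet $a_1=0$, so condition (c) fails.

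**Finite action sets.** For a finite MDP with action values $q_1,\dots,q_m$, apply the softmax to $x\mapsto\langle q,x\rangle$ on the simplex of mixed actions. The Boltzmann distribution is then the continuous categorical distribution [5]. Differentiating the logarithm of its normalizing constant in $\beta$ gives, for distinct $q_i$,
$$\operatorname{softmax}_\beta(\langle q,\cdot\rangle)=\frac{\sum_iw_iq_i}{\sum_iw_i}-\frac{m-1}{\beta},\qquad w_i=\frac{e^{\beta q_i}}{\prod_{j\ne i}(q_i-q_j)}.$$
By Theorem 2, this operator is a non-expansion at every fixed temperature. It is also the expected action value under an explicit policy, the mean of that distribution.

## 6 Related Work

Littman and Szepesvári [9] base their convergence theory on non-expansions. Asadi and Littman [1] exhibit multiple fixed points for the discrete Boltzmann operator and propose mellowmax in its place. Song et al. [14] bound the error of the discrete operator, and Pan et al. [12] obtain convergence by varying the temperature. Wang [15] gives thresholds for fixed points of the finite softmax probability map, which is a different map from the scalar operator studied here. The closest work is [11], whose bound depends on the action set through volumes. We know of no earlier result relating non-expansion to the shape of the action set.

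Series-parallel networks are known to exclude Braess's paradox [10] and to have equilibrium edge flows that are monotone in the demand [2]. Those results concern equilibria on networks. Theorem 3 concerns Boltzmann averages on arbitrary polytopes, and the network structure is part of its conclusion.

Our proofs use several known tools. Theorem 2 rests on Efron's monotonicity argument [3] and Prékopa's theorem [13]. Theorem 3 uses the signature of the Hessian of the volume, which Izmestiev [7] derives from results of Minkowski and Bol, and Gurvich's characterization of read-once functions [6, 8]. The upper bound in Theorem 4 follows directly from the varentropy bound of Nguyen and Wang; see [4].

## 7 Conclusion

In this paper, we show that convergence of softmax value iteration depends on the geometry of the action set. For action-affine problems, series-parallel polytopes always give a contraction, and every other polytope admits cycles. We also identify the effects of the window in SD2 and the minimum in SD3. These results concern exact updates and do not cover sampling or neural critics. For future work, it would be interesting to classify the non-expansive bodies that are not polytopes.

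## A Proofs in Section 3

### A.1 Two Lemmas

For continuous $Q,h$, define
$$D_Q(h)=\mathbb E_Q[h]+\operatorname{Cov}_Q(h,Q)=\mathbb E_Q\big[h\,(1+Q-S(Q))\big].$$
Differentiation under the integral gives
$$\frac{d}{d\epsilon}S(Q+\epsilon h)\Big|_{\epsilon=0}=D_Q(h),\qquad \frac{d}{dt}\big(t\,\mathbb E_{tQ}[h]\big)=D_{tQ}(h).\tag{1}$$
By the first identity and integration along segments,
$$L(\mathcal A)=\sup\{D_Q(g):Q,g\text{ affine},\ \|g\|_\infty\le1\}.\tag{2}$$

**Lemma 1.** *The following are equivalent for a body: (i) it is non-expansive; (ii) $D_Q(h)\ge0$ for all affine $Q$ and all affine $h\ge0$; (iii) $t\mapsto t\,\mathbb E_{tQ}[h]$ is nondecreasing on $(0,\infty)$ for all such $Q,h$.*

*Proof.* The functional $D_Q$ is linear and $D_Q(1)=1$. If (i) holds and $M=\max h$, then $M-D_Q(h)=D_Q(M-h)\le M$, which gives (ii). Conversely, applying (ii) to $1-g$ in Eq. (2) gives (i). The second identity in Eq. (1) shows that (ii) and (iii) are equivalent. □

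**Lemma 2** (Efron [3]). *Let $Z_1,Z_2$ be positive log-concave functions on $(0,\infty)$. Let $U_t$ have density proportional to $Z_1(s)Z_2(t-s)$ on $(0,t)$. Then $U_t$ and $t-U_t$ are stochastically nondecreasing in $t$.*

*Proof.* Let $t<t'$. By log-concavity, $Z_2(t-s)/Z_2(t'-s)$ is nonincreasing in $s\in(0,t)$. Hence the density of $U_t$ divided by that of $U_{t'}$ is nonincreasing on $(0,t')$. This implies stochastic domination. Exchanging $Z_1$ and $Z_2$ gives the claim for $t-U_t$. □

### A.2 Proof of Theorem 1

The critics formed from $V$ and $V'$ are affine and differ by at most $\gamma\|V-V'\|_\infty$. This proves the first claim.

Suppose $\gamma L(\mathcal A)>1$. By Eq. (2), there are affine $Q,g$ with $\|g\|_\infty\le1$ and $\gamma D_Q(g)>1$. Take two states, $+$ and $-$. In each, the reward is $Q(a)/\beta$ and the probability of staying is $(1+g(a))/2$. Writing $V(\pm)=m\pm x$, we get
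$$(\mathcal TV)(\pm)=\gamma m+S(Q\pm\beta\gamma xg)/\beta.$$
Thus $\mathcal T$ maps $(m,x)$ to $(\gamma m+\psi(x),\phi(x))$, where $\psi$ is even and
$$\phi(x)=\frac{S(Q+\beta\gamma xg)-S(Q-\beta\gamma xg)}{2\beta}$$
is odd. We have $\phi'(0)=\gamma D_Q(g)>1$ and $|\phi(x)|\le\|Q\|_\infty/\beta+\gamma|x|$. By continuity, $\phi(x_*)=x_*$ for some $x_*>0$.

The points $(\psi(x)/(1-\gamma),x)$ with $x\in\{0,\pm x_*\}$ are therefore fixed. Replacing $g$ by $-g$ preserves $\psi$ and changes the sign of $\phi$. The resulting operator exchanges the two points with $x=\pm x_*$. □

### A.3 Proof of Theorem 2

We verify Lemma 1(iii), which is immediate for a point. Let $Q$ and $h\ge0$ be affine.

**Products.** On $K_1\times K_2$, write $Q=Q_1+Q_2$ and $h=h_1+h_2$, with each summand depending on one factor. Since $\min h=\min h_1+\min h_2$, we can arrange that $h_1,h_2\ge0$. The Boltzmann distribution is a product, so
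$$t\,\mathbb E_{tQ}[h]=t\,\mathbb E^{K_1}_{tQ_1}[h_1]+t\,\mathbb E^{K_2}_{tQ_2}[h_2].\tag{3}$$
Both terms are nondecreasing.

**Joins.** Write a point of $K_1*K_2$ as $ux+(1-u)y$, with $x\in K_1$, $y\in K_2$ and $u\in[0,1]$. If $d_i=\dim K_i$, Lebesgue measure is proportional to $u^{d_1}(1-u)^{d_2}\,du\,dx\,dy$. Define
$$Z_i(s)=s^{d_i}\int_{K_i}e^{sQ},\qquad m_i(s)=s\,\mathbb E^{K_i}_{sQ}[h].$$
Identifying the affine hull of $K_i$ with $\mathbb R^{d_i}$, we have $Z_i(s)=\int_{sK_i}e^{sQ(x/s)}dx$. The exponent is linear in $(x,s)$, and the set $\{(x,s):s>0,\ x\in sK_i\}$ is convex. Marginals of log-concave functions are log-concave [13], so $Z_i$ is log-concave.

Under $\mathbb E_{tQ}$, the variable $tu$ has the law of $U_t$ in Lemma 2. Conditioning on it gives
$$t\,\mathbb E_{tQ}[h]=\mathbb E\big[m_1(U_t)+m_2(t-U_t)\big].$$
Each $m_i$ is nondecreasing by assumption. Lemma 2 shows that the right side is nondecreasing in $t$.

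**Ellipsoids.** By affine invariance, take the unit ball in $\mathbb R^d$ and $Q=\theta a_1$. Put $u=(1+a_1)/2$. By symmetry, $h$ has the same mean as $h(a_1,0,\dots,0)$, which is a nonnegative combination of $u$ and $1-u$. The density of $tu$ is proportional to $s^ke^{2\theta s}(t-s)^k$ with $k=(d-1)/2$. Lemma 2 applies again. □

### A.4 Proof of Theorem 3

Theorem 1 gives (a)⇔(b), and Theorem 2 gives (d)⇒(b). It remains to prove (b)⇒(c)⇒(d).

A *slack* of a facet is a nonzero affine function that vanishes on that facet and is nonnegative on the polytope. Two facets are *adjacent* if their intersection has codimension two.

#### A.4.1 Non-Expansion Controls Parallel Sections

Let $K$ be a non-expansive polytope with $\dim K\ge2$. Let $F$ be a facet, and let $\ell$ be the distance to its affine hull.

We first show that $F$ is non-expansive. Extend affine functions $Q$ and $h\ge0$ from $F$ to $K$. Since $K$ has finitely many vertices, adding a large multiple of $\ell$ makes $h$ nonnegative on $K$. The sections $K\cap\{\ell=s\}$ converge to $F$ as $s\downarrow0$. Hence, for each $t>0$,
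$$t\,\mathbb E^K_{t(Q-\lambda\ell)}[h]\longrightarrow t\,\mathbb E^F_{tQ}[h]\qquad(\lambda\to\infty).$$
A pointwise limit of nondecreasing functions is nondecreasing. By Lemma 1, $F$ is non-expansive.

It therefore suffices to check (c) for $G=K$. Let $A(s)$ be the volume of $K\cap\{\ell=s\}$. For small $s\ge0$ it is a polynomial, with $A(0)>0$. Taking $Q=-\ell$ and $h=\ell$, we get
$$t\,\mathbb E_{-t\ell}[\ell]=\frac{t\int_0^\infty sA(s)e^{-ts}ds}{\int_0^\infty A(s)e^{-ts}ds}=1+\frac{A'(0)}{A(0)\,t}+O(t^{-2}).$$
This function is nondecreasing and tends to $1$, so $A'(0)\le0$. By the Brunn–Minkowski inequality, $A^{1/(\dim K-1)}$ is concave on its support. Thus $A(s)\le A(0)$ for all $s$, which proves (c).

#### A.4.2 Polytopes with Two Non-Adjacent Facets

We prove (c)⇒(d) by induction on the dimension $d$. Points and segments are series-parallel. Let $K\subset\mathbb R^d$ satisfy (c), with $d\ge2$. Condition (c) is affinely invariant and passes to faces, so every proper face of $K$ is series-parallel.

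Write $K=\{a:\langle n_k,a\rangle\le x_k,\ 1\le k\le N\}$, with unit normals and one inequality for each facet $F_k$. We use the following result.

**Fact 1** ([7, Theorems 2.4 and A.10]). *The volume is twice continuously differentiable in the support numbers near $(x_k)$. Its Hessian $H$ has exactly one positive eigenvalue, counted with multiplicity. Its kernel is $\{(\langle n_k,v\rangle)_k:v\in\mathbb R^d\}$. If $F_i,F_j$ are distinct and not adjacent, then $H_{ij}=0$.*

Moving $F_i$ inward by $s$ removes volume $\int_0^sA$, where $A$ is its section function. Hence $H_{ii}=-A'(0)\ge0$ by (c).

Suppose that $F_i,F_j$ are distinct and not adjacent. Then $H$ is positive semidefinite on the coordinate plane spanned by $e_i,e_j$. Choose $\xi\ne0$ in this plane, orthogonal to the positive eigenvector. On the orthogonal complement of that eigenvector, $H$ is negative semidefinite. Since $\xi^\top H\xi\ge0$, we get $H\xi=0$.

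By Fact 1, some $v\ne0$ is parallel to every facet other than $F_i,F_j$. As $K$ is bounded, we can orient $v$ so that $\langle n_i,v\rangle<0<\langle n_j,v\rangle$. Put $F=F_i$ and write $a=y+uv$ with $y$ in the affine hull of $F$. Only the inequalities $i$ and $j$ involve $u$. Therefore, for an affine function $\sigma\ge0$ on $F$ that is not identically zero,
$$K=W(F),\qquad\text{where}\quad W(G)=\{(y,u):y\in G,\ 0\le u\le\sigma(y)\}.$$
For each face $G$ of $F$, the set $W(G)$ is a face of $K$, and it is proper when $G$ is proper. If $\sigma$ is constant, $K$ is the product of $F$ and a segment, and we are done. Assume that $\sigma$ is not constant. We make two observations.

*(E) At the endpoints of an edge of $F$, the values of $\sigma$ are equal or one of them is zero.* Otherwise the face above this edge is a trapezoid, and its shorter parallel side violates (c).

*(P) On a face of $F$ of the form $B\times C$, the function $\sigma$ depends on at most one factor.* Write $\sigma=\sigma_B+\sigma_C$ with both terms nonnegative. If both are nonconstant, take an edge $e$ of $B$ on which $\sigma_B$ varies and a vertex $q$ of $C$ with $\sigma_C(q)>0$. The edge $e\times\{q\}$ violates (E).

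Since $F$ is series-parallel, we can write $F=G_1*\dots*G_m$, where each $G_k$ is a point or a product of two polytopes of positive dimension. There are three cases.

**Case 1: $m=1$.** Then $F=B\times C$, and by (P) we may assume that $\sigma$ depends only on $B$. Thus $K=W(B)\times C$. Both factors are copies of proper faces, so $K$ is series-parallel.

**Case 2: $m\ge2$, and $\sigma$ vanishes identically on some $G_k$.** Say $k=m$. Then $K$ is the convex hull of the proper faces $W(G_1*\dots*G_{m-1})$ and $G_m$. Their dimensions sum to $d-1$, so $K$ is their join and is series-parallel.

**Case 3: $m\ge2$, and $\sigma$ is positive at some vertex of every $G_k$.** We derive a contradiction. Vertices in different factors of a join are connected by an edge. By (E), all positive vertex values of $\sigma$ are therefore equal, and we rescale them to $1$.

As $\sigma$ is not constant, it vanishes at some vertex, say of $G_1$. Then $G_1$ is not a point, so $G_1=B\times C$, with $\sigma$ depending only on $B$. Take an edge of $B$ with values $0$ and $1$, any edge of $C$, and a vertex of $G_2$ with value $1$. The product of the two edges, joined with this vertex, is a face $G$ of $F$. In suitable coordinates,
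$$G=\{x,y,z\ge0,\ x+z\le1,\ y+z\le1\},\qquad\sigma=x+z.$$
The section of $W(G)$ at $x=s$ has volume
$$\int_0^{1-s}(1-z)(s+z)\,dz=\frac16+\frac s2-\frac{s^2}2-\frac{s^3}6 .$$
For small $s>0$ this exceeds the volume of the facet $x=0$, contradicting (c). (The polytope $W(G)$ is the flow polytope of Braess's network with two edges doubled, and $x$ is the flow on the bridge.)

#### A.4.3 Polytopes in Which All Facets Are Adjacent

A *cut* of a polytope is an inclusion-minimal set of facets with empty intersection. A vertex *misses* a facet if it does not lie on it. By convention, a point has one facet, the empty set, with slack $1$.

**Lemma 3.** *In a series-parallel polytope, each vertex misses exactly one facet of each cut. The slacks can be scaled to take only the values $0$ and $1$ at vertices. With this scaling, the slacks of each cut sum to the constant $1$.*

*Proof.* The first two claims hold for a point. In a product of polytopes of positive dimension, each facet comes from a facet of one factor, and the cuts are the cuts of the factors. Both claims are inherited.

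In $K_1*K_2$, each facet is the join of a facet of one factor with the whole other factor. Its slack is the original slack on the former factor and zero on the latter. A set of facets has empty intersection exactly when the corresponding intersections in both factors are empty. Thus a cut is the union of one cut from each factor, and both claims are again inherited.

The last claim follows from the first two by evaluating at the vertices. □

We also use Gurvich's theorem, stated in terms of minterms. A *transversal* of a family of sets is a set that meets every member.

**Fact 2** ([6, 8]). *Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set, none containing another. Suppose each member meets each minimal transversal in exactly one element. Then $\mathcal F$ is built from families $\{\{j\}\}$ by the two operations*
$$\mathcal F_1\cup\mathcal F_2\qquad\text{and}\qquad\{S_1\cup S_2:S_1\in\mathcal F_1,\ S_2\in\mathcal F_2\},$$
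*each applied to families on disjoint ground sets.*

Now suppose that all pairs of facets of $K$ are adjacent. The facets of $F_i$ are then exactly the distinct sets $F_i\cap F_j$ with $j\ne i$. A slack $\ell_j$ of $F_j$ restricts to a slack of $F_i\cap F_j$. Each $F_i$ is series-parallel and has positive dimension. We identify facets with their indices.

**Step 1: each vertex $v$ of $K$ misses exactly one facet of each cut $T$.** If $v\in F_i$ for some $i\in T$, then $T\setminus\{i\}$ is a cut of $F_i$, and Lemma 3 applies.

Otherwise $v$ misses all of $T$, and $v\in F_k$ for some $k\notin T$. The facets $F_k\cap F_j$ with $j\in T$ have empty intersection, so they contain a cut of $F_k$. This cut has at least two members, since the facets of $F_k$ are nonempty. The vertex $v$ misses all of them, contradicting Lemma 3.

**Step 2: each slack $\ell_j$ has only one nonzero value at vertices.** Choose a vertex outside $F_j$. The facets through this vertex, together with $F_j$, have empty intersection. They contain a cut $T$, which must include $j$.

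Choose $i\in T\setminus\{j\}$. By Lemma 3, there are $c_k>0$ with $\sum_{k\in T\setminus\{i\}}c_k\ell_k=1$ on $F_i$. An affine function vanishing on $F_i$ is a multiple of $\ell_i$. Hence $\sum_{k\in T}c_k\ell_k=1$ on $K$ for some real $c_i$. At any vertex missing $F_j$, Step 1 shows that the other terms vanish. Thus $\ell_j=1/c_j$ there.

**Step 3: reconstruction.** Scale the slacks to take the values $0$ and $1$ at vertices. The injective affine map $a\mapsto(\ell_1(a),\dots,\ell_N(a))$ identifies $K$ with the convex hull of the indicator vectors of the sets
$$S_v=\{j:v\notin F_j\}.$$
These sets are nonempty. None contains another, since each vertex is the intersection of the facets through it. Their minimal transversals are exactly the cuts. By Step 1, Fact 2 applies.

We follow the convex hull of the indicator vectors through the construction in Fact 2. A family $\{\{j\}\}$ gives a point, and the second operation gives a product. By induction, every hull in the construction lies in a hyperplane on which some linear function equals $1$. Two such hulls in disjoint coordinate spaces, of dimensions $d_1$ and $d_2$, have a convex hull of dimension $d_1+d_2+1$. The first operation therefore gives a join. Hence $K$ is series-parallel, which completes the proof of Theorem 3. □

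### A.5 Proof of Theorem 4

If $X$ has a log-concave density $f$ on $\mathbb R^d$, then $\operatorname{Var}(\log f(X))\le d$ [4, Theorem 2.3]. Thus $\operatorname{Var}_Q(Q)\le d$ for affine $Q$. The Cauchy–Schwarz inequality gives
$$|D_Q(g)|\le\|g\|_\infty\sqrt{1+\operatorname{Var}_Q(Q)}\le\|g\|_\infty\sqrt{d+1}.$$

For the lower bound, put $k=d-1$, $h=\sqrt k\,(\sum_i a_i-1)$ and $Q=-\sqrt k\,h$. Under $\mathbb E_Q$, the variable $h\in[0,1]$ has density proportional to
$$(1+x/\sqrt k)^k\,e^{-\sqrt k\,x}.$$
This function is decreasing. It lies between $e^{-1/2}$ and $1$, because $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$. The normalized density is therefore at least $e^{-1/2}$. Hence $\mathbb E_Q[h]\le1/2$ and $\operatorname{Var}_Q(h)\ge e^{-1/2}/12>1/20$. By Eq. (2),
$$L(\mathcal A_d)\ge D_Q(1-2h)=1-2\mathbb E_Q[h]+2\sqrt k\operatorname{Var}_Q(h)\ge\sqrt k/10.\qquad\square$$

## B Proofs in Section 4

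### B.1 Proof of Theorem 5

(i) Every window is a box. We show that $D_Q(h)\ge0$ on a box whenever $h\ge0$ is affine and $Q$ is a sum of continuous concave functions of single coordinates.

By Eqs. (1) and (3), it suffices to treat $[0,1]$. There $h$ is a nonnegative combination of $a$ and $1-a$, so by reflection it suffices to take $h(a)=a$. Under $\mathbb E_{tQ}$, the variable $ta$ has density proportional to $e^{tQ(y/t)}$ on $(0,t)$. For $t<t'$, the logarithm of the ratio of the density at $t'$ to the density at $t$ has derivative
$$Q'(y/t')-Q'(y/t)\ge0$$
almost everywhere on $(0,t)$. Thus $ta$ is stochastically nondecreasing in $t$, and Eq. (1) gives $D_Q(h)\ge0$.

Applying this to $\|g\|_\infty\pm g$ gives $|D_Q(g)|\le\|g\|_\infty$ for affine $g$. The critics formed from $V$ and $V'$ differ by an affine function of norm at most $\gamma\|V-V'\|_\infty$. Every critic on the segment between them is separable and concave. Integrating along the segment proves the contraction.

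(ii) Let $B$ be the smallest axis-parallel box containing $\mathcal A$. Since $\mathcal A\ne B$, the boundary of $\mathcal A$ meets the interior of $B$. Points with a unique supporting hyperplane are dense in the boundary of a convex body. Choose such a point $z_0$ in the interior of $B$, with outer normal $n$. The vector $n$ is not parallel to a coordinate axis. After permuting and reflecting coordinates, assume $n\ge0$ and $n_1,n_2>0$.

Fix $0<\eta<\min(n_1,n_2)$ and a vector $w$ with $\langle n,w\rangle=\eta-\|n\|_1<0$. As $c\downarrow0$, the sets $(\mathcal A-z_0)/c$ increase. Their union lies in the half-space $\{\langle n,x\rangle\le0\}$ and contains its interior. Hence $z_0+cw\in\mathcal A$ for small $c$. Up to a null set, the rescaled windows $(\mathcal A_c(z_0+cw)-z_0)/c$ increase to
$$P=\{\langle n,x\rangle\le0\}\cap\big(w+[-1,1]^d\big).$$
In the coordinates $\xi=w+\mathbf 1-x$, this is $\{\xi\in[0,2]^d:\langle n,\xi\rangle\ge\eta\}$. Its face $\xi_3=\dots=\xi_d=0$ is a square with one corner cut off, which violates condition (c).

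By Theorem 3 and Lemma 1, there are affine $Q$ and $h\ge0$ on $P$ with $D_Q(h)<0$. The rescaled windows are subsets of $P$, so $h\ge0$ on them. By dominated convergence, $D_Q(h)<0$ on them for all sufficiently small $c$. Lemma 1 completes the proof. □

### B.2 Proof of Theorem 6

By scaling, take $\beta=1$. Let $Q$ be a sufficiently large multiple of a nonconstant affine function, so that $\tau=S(Q)-1>\min Q$. For $\epsilon>0$, put $Q_2=Q+\epsilon(Q-\tau)$. Then $\min(Q,Q_2)=Q-\epsilon(\tau-Q)_+$, and
$$D_Q\big(-(\tau-Q)_+\big)=\mathbb E_Q\big[(\tau-Q)_+^2\big]>0.$$
By Eq. (1), $S(\min(Q,Q_2))>S(Q)$ for small $\epsilon$.

Choose $M>0$ with $Q-M\le Q_2$. The pair $(Q-M,Q_2)$ has value $S(Q)-M$. It is at distance $M$ from $(Q,Q_2)$, while the two values differ by more than $M$. □
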